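# The Number of Confounders that Neural Networks Can Handle in Polynomial Time, under Exponential Hardness of Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural networks are recommended for causal inference because their approximation rates hardly deteriorate as the number $p$ of confounders grows. The resulting guarantees usually concern global optimizers. This paper asks how fast $p$ can grow for estimators that run in polynomial time. The nuisance functions range over any nonconstant, convex, symmetric, bounded and Lipschitz family that contains the constant $1$ and is invariant under shifts and linear contractions of the input. This covers Fourier balls of Barron type, and norm-bounded networks of unrestricted width with any fixed depth and any nonconstant bounded Lipschitz activation. The law of the confounders on the cube is unrestricted. The answer depends on one number, $N_n(p)$, which counts the monomials in $p$ variables up to a degree determined by the univariate members of the family. If $N_n(p)\le n^{1/180}$, then under overlap and regularity conditions a single power series weighting estimator is semiparametrically efficient for general treatment effects. Conversely, suppose that learning with errors requires exponential time and that $p\le n$ is nondecreasing in $n$. Then a polynomial-time estimator of an average, quantile or asymmetric least squares effect can converge uniformly at a polynomial rate only if $N_n(p)\le n^{O(1)}$. Under these conditions the largest feasible $p$ is of order $\log n$ for logistic networks of every fixed depth, and no divergent $p$ is feasible for ReLU networks or Barron's class.

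**Keywords and phrases:** Treatment effects, Artificial neural networks, Series estimation, Semiparametric efficiency, Learning with errors.

## 1. Introduction

An observational study is more credible when it adjusts for many confounders and does so flexibly. Classical efficient estimators, such as the power series estimator of Hirano, Imbens, and Ridder (2003), are flexible, but their number of terms grows quickly with the dimension. Artificial neural networks (ANNs) appear to avoid this cost, since they approximate large classes of functions at dimension-free rates (Barron, 1993; Chen and White, 1999).

Farrell, Liang, and Misra (2021) developed causal inference with ANNs in fixed dimension. Chen, Liu, Ma, and Zhang (2020), henceforth CLMZ, asked how fast the number $p$ of confounders may diverge without sparsity. For a propensity score in Barron's Fourier class, their efficiency theorem allows $p$ of order $\log n/\log\log n$. Their estimator uses the global maximizer of a nonconvex likelihood. This leaves open whether any computable method, with any architecture, can adjust for substantially more confounders than a power series.

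Several results bear on this question. Cryptographic lower bounds are known for particular classes in high dimension (Klivans and Sherstov, 2009; Song, Zadik, and Bruna, 2021; Vardi, 2026). Brakerski et al. (2013) showed that the underlying problem, learning with errors (LWE), can trade dimension for modulus. Other lower bounds concern exact training (Froese, Hertrich, and Niedermeier, 2021), gradient flow (Wojtowytsch and E, 2020), or causal inference under interference (Bhattacharya and Sen, 2025). On the positive side, polynomial approximation is a familiar way to learn smooth neurons (Shalev-Shwartz, Shamir, and Sridharan, 2011). Closest in spirit is the theorem of Diakonikolas, Kane, Pittas, and Zarifis (2021) that polynomial regression is essentially optimal among statistical query algorithms for agnostic learning with Gaussian inputs.

This paper answers the question for a broad collection of correctly specified models at once. We assume convexity and a natural invariance of the nuisance class, and specify neither a depth nor an activation. To each such class we attach a degree $k_n$, and we put $N_n(p)=\binom{p+k_n}{p}$. There are three main findings.

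First, if $N_n(p)\le n^{1/180}$, a power series weighting estimator is efficient under standard regularity conditions. It is computed by linear programming and does not need to know the class.

Second, suppose that LWE is exponentially hard and that the confounders may have any law on the cube. If $p\le n$ is nondecreasing and $N_n(p)$ is not polynomially bounded, then no polynomial-time estimator attains the rate $n^{-\delta}$ uniformly, for any $\delta>0$. This applies to average, quantile and asymmetric least squares effects, and to all algorithms, whether or not they fit a network.

Third, for every class whose bandwidth is at least of the order of that of a logistic neuron, these two conditions differ only by a constant factor in $p$. In that case, under the same hardness assumption, polynomial-time methods gain at most a constant factor over power series in the number of confounders.

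The obstacle is computational. With unlimited computation, norm-bounded networks with one hidden layer can be estimated at a rate that is a power of $(\log p)/n$; see Klusowski and Barron (2017).

The proofs rest on two structural facts. An invariant class can be approximated by polynomials whose degree is determined in one dimension. It also contains, up to a polynomial factor and a negligible error, every cosine with frequency up to half its bandwidth. A random linear encoding then turns any large enough collection of cosines into an instance of LWE. This encoding is in the spirit of the hashing arguments of Goldwasser, Kalai, Peikert, and Vaikuntanathan (2010). The device of hiding confounding in a perturbation shared by treatment and outcome goes back to Robins and Ritov (1997).

Section 2 gives the framework, and Section 3 presents the network families and the two structural results. Section 4 defines the estimator. Section 5 states the main theorems, Section 6 applies them, and Section 7 concludes. The proofs are in the Appendix.

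## 2. Basic framework and notation

We use the framework of CLMZ. The treatment $D$ takes values in $\{0,\dots,J\}$, with $J\ge1$ fixed. The potential outcomes are $Y^*(d)$, and the confounders are $X\in[0,1]^p$. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y^*(D)$. For a convex loss $L$ with right derivative $L'$, let
$$\beta_d^*=\arg\min_\beta E[L(Y^*(d)-\beta)].$$
The three *standard losses* are $v^2$, $v\{\tau-I(v\le0)\}$ and $v^2|\tau-I(v\le0)|$, with $\tau\in(0,1)$ rational. They make $\beta_1^*-\beta_0^*$ an average, quantile or asymmetric least squares effect.

**Assumption 1.** For each $d$, $Y^*(d)$ and $D$ are independent given $X$.

Write $D_d=I(D=d)$. The nuisance functions are
$$\pi_d(X)=P(D=d\mid X),\qquad \mathcal E_d(X)=E[L'(Y^*(d)-\beta_d^*)\mid X].$$

An algorithm may be randomized, and reads real data one binary digit at a time. It runs in *polynomial time* if it takes at most $n^\kappa$ steps for a fixed $\kappa$ and all large $n$. We write $\mathbb P_n$ for the sample mean, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|_\infty$ for the supremum norm. The constants $c,C$ may change between appearances and never depend on $n$ or $p$.

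## 3. Artificial neural networks and their bandwidth

For each $p\ge1$, let $\mathcal F_p$ be a set of real functions on $\mathbb R^p$.

**Assumption 2.**

1. $\mathcal F_p$ is convex, is symmetric about zero and contains the constant $1$.
2. If $f\in\mathcal F_p$, $b\in\mathbb R^p$ and $T$ is a $p\times p'$ matrix whose rows have $\ell_1$ norm at most $1$, then $x\mapsto f(Tx+b)$ belongs to $\mathcal F_{p'}$.
3. For some $B$, all members of $\mathcal F_1$ are bounded by $B$ and are $B$-Lipschitz. At least one is not constant.

By part 2, every member of $\mathcal F_p$ is bounded by $B$ and is $B$-Lipschitz for the maximum norm.

**Example 1 (networks).** Let $\psi$ be bounded, Lipschitz and nonconstant, and let $B_0\ge1$. A first-layer unit is $\psi(a^\top x+b)$ with $|a|_1\le B_0$. A unit in a later layer is $\psi(\sum_j\gamma_jh_j+b)$, where the $h_j$ are earlier units and $\sum_j|\gamma_j|\le B_0$. Widths and biases are unrestricted. Fix the depth, and let $\mathcal F_p$ consist of the outputs $\gamma_0+\sum_j\gamma_jh_j$ with $\sum_{j\ge0}|\gamma_j|\le B_0$, where the $h_j$ are units from any layer.

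**Example 2 (Fourier balls).** Let $w(t)=(1+t)^s$ with $s\ge1$, or $w(t)=\exp(t^\gamma)$ with $0<\gamma<1$. For $B_0\ge1$, let $\mathcal F_p$ consist of the real functions $\int e^{ia^\top x}d\sigma(a)$ with $\int w(|a|_1)\,d|\sigma|(a)\le B_0$. For $s=1$ this lies in a ball of the class used by CLMZ.

Both examples satisfy Assumption 2. The invariance follows from $|T^\top a|_1\le|a|_1$.

Let $\mathcal B_K$ be the set of bounded continuous functions on $\mathbb R$ whose distributional Fourier transform is supported in $[-K,K]$. Define the *bandwidth*, the *degree* and the *series size* by
$$K_n=\min\{K\ge0:\text{ for every }g\in\mathcal F_1\text{ there is }h\in\mathcal B_K\text{ with }\|g-h\|_\infty\le1/n\},$$
$$k_n=\min\Big\{k\in\mathbb N:\Big(\frac{k}{eK_n}\Big)^k\ge n\Big\},\qquad N_n(p)=\binom{p+k_n}{p}.$$
These are well defined for large $n$; see Appendix A.1. Although $K_n$ involves only univariate functions, it controls $\mathcal F_p$ from above and from below.

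**Proposition 1.** *Under Assumption 2, for all large $n$, all $p,j\ge1$ and every $f\in\mathcal F_p$, there is a polynomial $Q$ of total degree less than $j$ with*
$$\sup_{[0,1]^p}|f-Q|\le C\binom{p+j}{p}^{9}\Big\{\frac1n+\Big(\frac{5eK_n}{j}\Big)^j\Big\}.$$

**Proposition 2.** *Under Assumption 2, the following holds for all large $n$ and all $p$. For every $a\in\mathbb R^p$ with $|a|_1\le K_n/2$ and every $\phi\in\mathbb R$, there is $f\in\mathcal F_p$ with*
$$\sup_{x\in[0,1]^p}|\cos(a^\top x+\phi)-n^5f(x)|\le2e^{-n}.$$

## 4. Power series weighting estimation

Let $\mathcal V$ be the space of polynomials of total degree at most $k$, where $k$ is the largest integer with $\binom{p+k}{p}\le n^{1/4}$. Let
$$\mathcal U=\{f\in\mathcal V:\max_i|f(X_i)|\le1\}.$$
With the constant $M$ of Assumption 3 below, proceed as follows for each $d$.

1. Regress $D_d$ on $\mathcal V$ by least squares. Clip the fitted values to $[1/M,1]$ and call them $\hat\pi_d$.
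2. Find weights $\hat w\in[0,2M]^n$ that minimize $\mathbb P_nD_d|w-1/\hat\pi_d|$ subject to
$$\sup_{f\in\mathcal U}|\mathbb P_n(D_dw-1)f|\le n^{-0.52}.\tag{1}$$
If no weights are feasible, take $\hat w=1$.
3. Let $\hat\beta_d$ be within $1/n$ of a minimizer of $\mathbb P_nD_d\hat wL(Y-\beta)$ over $[-2M,2M]$.

The weights do not use the outcomes, so one set serves every loss. They are a variant of the balancing weights of Zubizarreta (2015), Chan, Yam, and Zhang (2016) and Hirshberg and Wager (2021). We use this variant because it needs no condition on the law of $X$.

By duality, (1) says that $D_dw-1-y$ is empirically orthogonal to $\mathcal V$ for some $y\in\mathbb R^n$ with $\mathbb P_n|y|\le n^{-0.52}$. Step 2 is therefore a linear program with $O(n)$ variables and constraints. Step 3 is done by bisection. For the standard losses, with the data rounded to accuracy $1/n$, the whole procedure runs in polynomial time.

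## 5. Large sample properties and computational limits

Put $\Delta_{d,t}=L'(Y^*(d)-\beta_d^*-t)-L'(Y^*(d)-\beta_d^*)$.

**Assumption 3.** For a fixed $M$ and each $d$:

1. $\pi_d$ and $\mathcal E_d$ are restrictions of members of $\mathcal F_p$, and $\pi_d\ge1/M$.
2. $|\beta_d^*|\le M$, $E[\mathcal E_d(X)]=0$ and $E[L'(Y^*(d)-\beta_d^*)^4\mid X]\le M$.
3. There is $H_d\ge1/M$ such that, for $|t|\le1/M$,
$$E\Delta_{d,t}^2\le M|t|,\qquad|E[\Delta_{d,t}\mid X]|\le M|t|,\qquad|E\Delta_{d,t}+H_dt|\le Mt^2.$$

Part 1 combines correct specification with overlap. Parts 2 and 3 are regularity conditions that allow nonsmooth losses. Let $\mathcal P_p$ be the set of all laws that satisfy Assumptions 1 and 3. Define
$$S_d=\frac{D_d}{\pi_d(X)}\{L'(Y-\beta_d^*)-\mathcal E_d(X)\}+\mathcal E_d(X).$$
Then $H_d^{-1}S_d$ is the efficient influence function under unconfoundedness (Cattaneo, 2010; Ai, Linton, Motegi, and Zhang, 2018). We call an estimator *efficient* if it has this influence function.

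**Theorem 3.** *Suppose that Assumption 2 holds and that $N_n(p_n)\le n^{1/180}$ for all large $n$. Along every sequence of laws $P_n\in\mathcal P_{p_n}$, and for each $d$,*
$$\sqrt n(\hat\beta_d-\beta_d^*)=H_d^{-1}\sqrt n\,\mathbb P_nS_d+o_P(1).$$

The converse needs a complexity assumption. For $m\ge1$, let $q$ be the least power of two with $q\ge m$. An LWE sample with secret $s\in\mathbb Z_q^m$ is a pair $(A^\circ,Z)$. Here $A^\circ$ is uniform on $\mathbb Z_q^m$, and
$$Z=s^\top A^\circ+\sqrt m\,\xi\pmod q$$
with an independent standard normal $\xi$.

**Assumption 4.** There is $c_*>0$ with the following property. Any algorithm that draws independent LWE samples and runs in time $2^{c_*m}$ recovers a uniformly random secret with probability less than $1/2$, for all large $m$.

This is an unproved conjecture. The noise level lies in the range where Regev (2009) relates LWE to worst-case lattice problems, and the best known algorithms take time $2^{\Theta(m)}$.

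Call a nondecreasing sequence $p_n\le n$ *feasible* if there are $\delta>0$ and a polynomial-time estimator $\hat\theta$ such that, for all large $n$,
$$\sup_{P\in\mathcal P_{p_n}}P\{|\hat\theta-(\beta_1^*-\beta_0^*)|>n^{-\delta}\}\le1/3.\tag{2}$$
This asks for much less than root-$n$ consistency.

**Theorem 4.** *Suppose that Assumptions 2 and 4 hold, that $L$ is a standard loss, and that $M$ exceeds a constant depending only on $L$ and $J$. If $p_n$ is feasible, then $N_n(p_n)\le n^C$ for some $C$ and all large $n$.*

## 6. Consequences for particular networks

**Corollary 5.** *Under the conditions of Theorem 4, the following hold.*

1. *Suppose that $\liminf K_n/\log n>0$. If $p_n$ is feasible, there is $\alpha>0$ such that the estimator of Section 4 is efficient with any number of confounders up to $\alpha p_n$.*
2. *Every feasible sequence satisfies $p_n\le(\log n)^{O(1)}$.*
3. *Some divergent sequence is feasible if and only if $K_n=n^{o(1)}$. In that case every member of $\mathcal F_1$ is infinitely differentiable.*
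4. *The examples have the following thresholds, where $c>0$ depends on the family.*

| Family | Feasibility requires | Series estimator is efficient for |
|---|---|---|
| Logistic networks, any fixed depth | $p_n=O(\log n)$ | $p_n\le c\log n$ |
| Fourier weight $\exp(t^\gamma)$, $0<\gamma<1$ | $p_n=O(\log n/\log\log n)$ | $p_n\le c\log n/\log\log n$ |
| Fourier weight $(1+t)^s$, or networks of any fixed depth with $\psi\notin C^\infty$ | $p_n=O(1)$ | no claim |

**Remarks.**

1. The last row extends to the unbounded ReLU activation. Take $\psi(t)=t_+-(t-1)_+$ in Example 1, with one hidden layer and $B_0=1$. On the cube, a unit with $|b|\ge2$ is constant. The family therefore lies in the ReLU class of CLMZ with bound $4$ and unrestricted width. Deeper ReLU networks contain these functions too, and impossibility passes to larger models.

2. The last row also covers the Fourier class of CLMZ. Under Assumption 4, no estimator that is uniformly root-$n$ consistent over the model built on such a ball can be computed in polynomial time, however slowly $p_n$ increases to infinity.

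3. Convexity, which reflects unrestricted width, matters. A single monotone neuron with bounded weights can be learned in polynomial time in high dimension (Kakade, Kalai, Kanade, and Shamir, 2011).

## 7. Conclusions

Under exponential hardness of LWE, the size of a power series governs polynomial-time causal inference over every family that satisfies Assumption 2. Depth and activation enter the criterion only through a univariate bandwidth. A small polynomial series size gives efficiency, and a superpolynomial size rules out every polynomial rate.

The results have two further limits. The theorems leave a gap between the exponents $1/180$ and $C$. The lower bound also uses specially constructed discrete laws for the confounders, and we do not prove it for a prescribed law such as the uniform distribution. Guarantees for many more confounders must therefore use additional information, such as a restriction on that law, a nonconvex restriction on the network, or a known propensity score.

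## Appendix: Proofs

### A.1. Preliminaries

We use the following classical facts (Timan, 1963).

- **Bernstein.** If $g\in\mathcal B_K$, then $g$ is entire and $\|g^{(l)}\|_\infty\le K^l\|g\|_\infty$.
- **De la Vallée Poussin.** There is a kernel $V$ with $L^1$ norm at most $3$ and Fourier transform supported in $[-2K,2K]$, such that $V*g=g$ for $g\in\mathcal B_K$.
- **Jackson.** There is a probability density $\vartheta_\Lambda$ with Fourier transform supported in $[-\Lambda,\Lambda]$, such that $\|g-\vartheta_\Lambda*g\|_\infty\le CB/\Lambda$ for $B$-Lipschitz $g$.
- **Fejér.** The kernel $\varphi_{b,l}$ with Fourier transform $(1-|\xi/b-l|)_+$ has $L^1$ norm $1$. These transforms sum to $1$ over $l\in\mathbb Z$.
- **Markov.** For a polynomial $Q$ of degree $d$, $\max|Q'|\le(d^2/\xi)\max|Q|$, with both maxima over $[-\xi,\xi]$.

Bernstein's inequality and the Arzelà–Ascoli theorem show that the minimum defining $K_n$ is attained. The approximants are $(B+1)K_n$-Lipschitz and $\mathcal F_1$ has a nonconstant member. Together with Jackson's inequality, this gives $K_*\le K_n\le Cn$ for some $K_*\in(0,1]$ and all large $n$.

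The definition of $k_n$ then gives, for large $n$,
$$\max\Big\{eK_n,\frac{\log n}{2\log\log n}\Big\}\le k_n\le\max\{e^2K_n,\log n\}+1,\qquad\Big(\frac{k_n-1}{eK_n}\Big)^{k_n-1}<n.\tag{3}$$
We also use the elementary bounds
$$\binom{p+lk}{p}\le\binom{p+k}{p}^l,\qquad\max\{(1+k/p)^p,(1+p/k)^k\}\le\binom{p+k}{p}\le\{e(1+k/p)\}^p.\tag{4}$$

### A.2. Proof of Proposition 1

Write $K=K_n$ and $\epsilon=1/n+(5eK/j)^j$.

*Step 1: one direction at a time.* Let $v\in[-1,1]^p$. Let $\mu$ be a finite complex measure whose Fourier transform vanishes on $\{\xi:|\xi^\top v|\le2K\}$. We claim that
$$\|\mu*f\|_\infty\le4\|\mu\|/n,\tag{5}$$
where $\|\mu\|$ is the total variation norm. Put $V_vf(x)=\int f(x-tv)V(t)\,dt$. Since $t\mapsto f(x+tv)$ belongs to $\mathcal F_1$, we have $\|f-V_vf\|_\infty\le4/n$. Also $\mu*V_vf=0$, because the product of the two multipliers vanishes. This proves (5).

*Step 2: a stopped frequency decomposition.* Put $b=K/p$. Let $T_{i,l}$ be convolution with $\varphi_{b,l}$ in coordinate $i$, and let $R_i=I-\sum_{|l|\le4p}T_{i,l}$. For $u\in\mathbb Z^i$, put $f_u=T_{1,u_1}\cdots T_{i,u_i}f$. Define
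$$G_0=f,\qquad G_i=\sum_{u\in\mathbb Z^i,\ |u|_1\le4p}f_u.$$
Each sum has at most $2^p\binom{5p}{p}\le64^p$ terms. Moreover,
$$G_{i-1}-G_i=\sum_{u\in\mathbb Z^{i-1},\ |u|_1\le4p}\Big\{R_if_u+\sum_{4p-|u|_1<|l|\le4p}f_{(u,l)}\Big\}.$$

The multiplier of $R_i$ vanishes for $|\xi_i|\le4K$. Hence (5), with $v$ the $i$th basis vector, gives $\|R_if_u\|_\infty\le4(8p+2)/n$.

For a term $f_{(u,l)}$, let $v$ be the sign vector of $(u,l)$, padded with zeros. On the support of its multiplier, $\xi^\top v\ge b(|u|_1+|l|-p)>3K$. Hence (5) bounds the term by $4/n$. Summing these bounds gives
$$\|f-G_p\|_\infty\le76p^264^p/n.$$

The function $G_p$ is real, is bounded by $64^pB$, and has spectrum in $\{|\xi|_1\le5K\}$. For $x$ in the cube, $t\mapsto G_p(tx)$ therefore belongs to $\mathcal B_{5K}$. By Bernstein's inequality, the Taylor polynomial of $G_p$ at zero of degree $j-1$ has error at most $64^pB(5K)^j/j!$ on the cube. Thus
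$$f\text{ is within }C128^p\epsilon\text{ of a polynomial of degree less than }j.\tag{6}$$
If $p\le j$, then $2^p\le\binom{p+j}{p}$ and the proof is complete.

*Step 3: the case $p>j$.* Let $Z_i$ be the operator that sets coordinate $i$ to zero, and put $\nabla_S=\prod_{i\in S}(I-Z_i)$. Expand $I=\prod_i\{(I-Z_i)+Z_i\}$ in order, stopping once $j$ factors of the form $I-Z_i$ have been chosen. This gives
$$f=\sum_{|S|<j}\nabla_S\prod_{i\notin S}Z_if+\sum_{|S|=j}\nabla_S\prod_{i\notin S,\ i<\max S}Z_if.$$

When the coordinates outside $S$ are frozen, $f$ becomes a member of $\mathcal F_{|S|}$, or a constant if $S$ is empty. Hence (6) applies in dimension at most $j$. The operator $\nabla_S$ has norm at most $2^j$ and does not raise degrees. Each term of the first sum is therefore within $C256^j\epsilon$ of a polynomial of degree less than $j$.

If $|S|=j$, then $\nabla_S$ annihilates all such polynomials. Each term of the second sum is therefore bounded by $C256^j\epsilon$. There are at most $\binom{p+j}{p}$ terms in all, and $2^j\le\binom{p+j}{p}$. The result follows. ∎

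### A.3. Proof of Proposition 2

Write $K=K_n$. By Assumption 2 it suffices to approximate $\cos(\omega t+\phi)$ on $[-1,1]$ for $|\omega|\le K/2$, and then substitute $t=a^\top x/|a|_1$. The case $a=0$ is trivial.

Choose $\Lambda=Cn$ so that $\|g-\vartheta_\Lambda*g\|_\infty\le1/(2n)$ on $\mathcal F_1$. Put
$$d=\lceil e(\Lambda+2)\rceil+n,\qquad\rho=K_*/(2d^2),\qquad\eta=\rho/15.$$

*Step 1: a narrow band of high frequency.* By the definition of $K$, some $g\in\mathcal F_1$ satisfies $\|g-h\|_\infty>1/n$ for every $h\in\mathcal B_{3K/4}$. We have
$$\vartheta_\Lambda*g=\sum_{|l\eta|\le\Lambda+1}\vartheta_\Lambda*\varphi_{\eta,l}*g.$$
The terms with $|l\eta|\le K/2$ lie in $\mathcal B_{3K/4}$. The remaining $O(n/\eta)$ terms therefore have a sum of norm greater than $1/(2n)$. Since $g$ is real, there is a positive $l$ such that $\xi_0=l\eta\in(K/2,\Lambda+1]$ and
$$\varphi_{\eta,l}*g(x)=e^{i\xi_0x}\chi(x),\qquad\chi\in\mathcal B_\eta,\qquad\|\chi\|_\infty\ge c\eta/n^2\ge cn^{-4}.$$

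*Step 2: a dual inequality.* Let $\mu$ be a real signed measure on $[-1,1]$ with $\|\mu\|\le1$. Put
$$\hat\mu(z)=\int e^{izt}d\mu(t),\qquad\Gamma=\max_{|\omega|\le\xi_0}|\hat\mu(\omega)|,\qquad\sigma(\mu)=\sup_{f\in\mathcal F_1}\int f\,d\mu.$$
We show that
$$\Gamma\le Cn^4\sigma(\mu)+e^{-n}.\tag{7}$$
We may assume $\Gamma\ge e^{-n}$. Let the maximum be attained at $\omega_0=\lambda\xi_0$, where $|\lambda|\le1$.

The Taylor polynomial $Q$ of $\hat\mu$ of degree $d$ has error at most $e^{e|z|-d}\le e^{-n}$ for $|z|\le\Lambda+2$. Thus $|Q|\le2\Gamma$ on $[-\xi_0,\xi_0]$. Markov's inequality gives $|Q^{(j)}(\omega_0)|\le2\Gamma\rho^{-j}$ for all $j$. Hence $|\hat\mu|\le(2e+1)\Gamma\le7\Gamma$ on the complex disc of radius $\rho$ about $\omega_0$. Cauchy's estimate now gives
$$|\hat\mu^{(j)}(\omega_0)|/j!\le7\Gamma\rho^{-j}.$$

Let $G(x)=\int g(x+\lambda t)\,d\mu(t)$. Invariance and symmetry give $\|G\|_\infty\le\sigma(\mu)$. Expanding $\chi$ in its Taylor series, we obtain
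$$\varphi_{\eta,l}*G(x)=e^{i\xi_0x}\sum_{j\ge0}\frac{\lambda^j\chi^{(j)}(x)}{j!}\int t^je^{i\omega_0t}d\mu(t).$$
The term $j=0$ has modulus $|\chi(x)|\Gamma$. By Bernstein's inequality the other terms total at most $7\Gamma\|\chi\|_\infty\sum_{j\ge1}15^{-j}=\Gamma\|\chi\|_\infty/2$. Taking the supremum over $x$ gives $\sigma(\mu)\ge\Gamma\|\chi\|_\infty/2$, which proves (7).

*Step 3: duality.* By the Hahn–Banach theorem, the distance in $C[-1,1]$ from $\cos(\omega t+\phi)$ to the convex set $n^5\mathcal F_1$ equals
$$\sup_{\|\mu\|\le1}\Big\{\int\cos(\omega t+\phi)\,d\mu-n^5\sigma(\mu)\Big\}.$$
By (7), this is at most $e^{-n}$ for large $n$. ∎

### A.4. Proof of Theorem 3

We drop the index $d$, so that $D$ stands for $D_d$. Apply Proposition 1 with $j=5k_n$. By (4), $\binom{p+j}{p}\le n^{1/36}$. Hence $\pi$ and $\mathcal E$ are within $Cn^{-3/4}$ of $\mathcal V$, uniformly on the cube.

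Identify functions with their vectors of sample values. Let $\|f\|_n^2=\mathbb P_nf^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$, which has dimension at most $n^{1/4}$.

*Step 1: feasibility.* Put $\zeta=D/\pi-1$. Conditionally on the covariates, $E\|\Pi\zeta\|_n^2\le Mn^{-3/4}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$R:=\sup_{f\in\mathcal U}\big|\mathbb P_n(D-\pi)|f|\big|=O_P(n^{-3/8}).$$
For $f\in\mathcal U$ we then have $\mathbb P_nD|f|\ge\|f\|_n^2/M-R$. With $\alpha=n^{-1/6}$, the minimax theorem yields
$$\min_{\|u\|_\infty\le\alpha}\max_{f\in\mathcal U}\mathbb P_n(\zeta+Du)f=\max_{f\in\mathcal U}\{\mathbb P_n\zeta f-\alpha\mathbb P_nD|f|\}\le\frac{M\|\Pi\zeta\|_n^2}{4\alpha}+\alpha R=O_P(n^{-13/24}).$$
Since $13/24>0.52$, some $w=1/\pi+u$ with $\|u\|_\infty\le\alpha$ is feasible with probability tending to one.

*Step 2: the weights.* We have $\|\hat\pi-\pi\|_n\le\|\Pi(D-\pi)\|_n+Cn^{-3/4}=o_P(1)$. Comparing $\hat w$ with the feasible point of Step 1 gives
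$$\mathbb P_nD|\hat w-1/\pi|\le2\mathbb P_n|1/\hat\pi-1/\pi|+\alpha=o_P(1).\tag{8}$$
The constraint (1) and the approximation of $\mathcal E$ give $\mathbb P_n(D\hat w-1)\mathcal E=o_P(n^{-1/2})$.

*Step 3: the estimating equation.* Let $\Psi(\beta)=\mathbb P_nD\hat wL'(Y-\beta)$. Then
$$\Psi(\beta^*)-\mathbb P_nS=\mathbb P_nD(\hat w-1/\pi)\{L'(Y-\beta^*)-\mathcal E\}+\mathbb P_n(D\hat w-1)\mathcal E.$$
The weights are bounded and depend only on the covariates and treatments. Given these, the first term has mean zero, and its variance is $o_P(1/n)$ by (8). Thus $\Psi(\beta^*)=\mathbb P_nS+o_P(n^{-1/2})$.

Fix $u\in\mathbb R$ and put $t=u/\sqrt n$. The same conditioning, (8) and Assumption 3 give
$$\begin{aligned}\Psi(\beta^*+t)-\Psi(\beta^*)&=\mathbb P_nD\hat wE[\Delta_t\mid X]+O_P(\sqrt{|t|/n})\\&=\mathbb P_n(D/\pi)E[\Delta_t\mid X]+o_P(n^{-1/2})=-Ht+o_P(n^{-1/2}).\end{aligned}$$
Therefore
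$$\sqrt n\,\Psi(\beta^*+u/\sqrt n)=\sqrt n\,\mathbb P_nS-Hu+o_P(1).$$
Because $\Psi$ is nonincreasing and $1/M\le H\le M$, this holds uniformly for bounded $u$. Since $\sqrt n\,\mathbb P_nS=O_P(1)$, every minimizer has $u=H^{-1}\sqrt n\,\mathbb P_nS+o_P(1)$.

Rounding does not affect this conclusion. Evaluating the monomials at rounded covariates adds $O(1/n)$ to the approximation errors, by the Lipschitz property. Rounding the outcomes moves the minimizers by at most $1/n$, by the monotonicity of $L'$. ∎

### A.5. An encoding lemma

Fix an integer $r\ge2$, and let $A$ be uniform on $\{0,\dots,r-1\}^m$. Consider two random encodings of $A$ as a vector of confounders:

- **(I)** $X=WA\bmod1$, with $W$ uniform on $[0,1)^{p\times m}$.
- **(II)** $X=(WA\bmod r)/r$, with $W$ uniform on $\{0,\dots,r-1\}^{p\times m}$.

**Lemma 6.** *Let Assumption 2 hold, and suppose that $\log N_\nu(p_\nu)/\log\nu\to\infty$ along a sequence of integers $\nu$. Put $m=\lceil r^2\log\nu\rceil$. Use (I) if $K_\nu\ge\log\nu$, and use (II) otherwise. Fix $c_1>0$. For $p\ge p_\nu$, $u\in\mathbb Z^m$ and $g:\mathbb Z_r\to[-1,1]$, with probability $1-o(1)$ over $W$ there is $f\in\nu^{45}\mathcal F_p$ such that*
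$$E\big[|f(X)-g(u^\top A)|\,\big|\,W\big]\le\nu^{-c_1}.$$
*The $o(1)$ is uniform in $p$, $u$ and $g$.*

*Proof.* Write $K=K_\nu$, $k=k_\nu$ and $\mathbf e(t)=e^{2\pi it}$. We approximate $g(u^\top A)$, with error smaller than every power of $1/\nu$, by a sum of exponentials $e^{ia^\top X}$ with $|a|_1\le K/2$ and coefficients of total modulus at most $\nu^{40}$. Taking real parts and applying Proposition 2 then proves the lemma.

*Case (I).* Let $h=\lfloor K/(4\pi)\rfloor$, and let $\Omega$ be the set of nonnegative integer vectors $a$ with $|a|_1=h$. By (3), $k\le110h$ for large $\nu$. By (4), $|\Omega|\ge N_\nu(p_\nu)^{1/110}/(h+1)$, which exceeds every power of $\nu$.

Distinct members of $\Omega$ are linearly independent in pairs. Hence the points $W^\top a\bmod1$, $a\in\Omega$, are uniform on the $m$-dimensional torus and pairwise independent.

With $b=r^3$, define
$$\Phi_1(t)=\frac1b\sum_{j=0}^{b+r-2}\mathbf e(jt)\sum_{l=0}^{b-1}\mathbf e(-lt),\qquad\Phi(t_1,\dots,t_m)=\prod_i\Phi_1(t_i).$$
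The Fourier coefficients of $\Phi_1$ lie in $[0,1]$, sum to $b+r-1$, and equal $1$ at $0,\dots,r-1$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\int|\Phi|\le(1+r^{-2})^{m/2}\le2\sqrt\nu,\qquad\int|\Phi|^2\le r^{4m}.$$
For $t\in\mathbb R^m$, put
$$G_t(x)=\frac1{|\Omega|}\sum_{a\in\Omega}\Phi(t-W^\top a)\,\mathbf e(a^\top x).$$
We have $\mathbf e(a^\top X)=\mathbf e(A^\top W^\top a)$. For each fixed $A$, the variable $G_t(X)$ therefore has mean $\mathbf e(t^\top A)$ and variance at most $r^{4m}/|\Omega|$. This variance is smaller than every power of $1/\nu$, since $m=O(\log\nu)$. The expected total modulus of the coefficients of $G_t$ is at most $2\sqrt\nu$.

Write $g(y)=\sum_{l=0}^{r-1}\hat g_l\,\mathbf e(ly/r)$ with $|\hat g_l|\le1$. By Markov's inequality for probabilities, $\sum_l\hat g_lG_{lu/r}$ has the required properties with probability $1-o(1)$.

*Case (II).* Put $d=k-1$ and $h=\lfloor d/r\rfloor$. By (3), $K\le d\le e^2\log\nu$ and $d\to\infty$. The hypothesis and (4) imply that $k\log(p_\nu/k)/\log\nu\to\infty$. Let $\Omega$ be the set of binary vectors with exactly $h$ ones. Then $|\Omega|\ge(p/h)^h$ exceeds every power of $\nu$.

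Of two distinct members of $\Omega$, each has a one where the other has a zero. The vectors $W^\top a\bmod r$ are therefore uniform and pairwise independent. By Chebyshev's inequality, with probability at least $1-r^m/|\Omega|$ some $a\in\Omega$ satisfies $W^\top a\equiv u\pmod r$. For this $a$, the number $ra^\top X$ lies in $\{0,\dots,d\}$ and is congruent to $u^\top A$ modulo $r$.

Let $Q$ be the polynomial of degree at most $d$ that takes the value $g(j)$ at $z_j=\exp\{iKj/(2d^2)\}$, for $j=0,\dots,d$. Then
$$g(u^\top A)=Q\big(\exp\{iKra^\top X/(2d^2)\}\big).$$
All frequencies on the right have $\ell_1$ norm at most $Krh/(2d)\le K/2$.

We have $|z_j-z_l|\ge|j-l|K/(4d^2)$ and $j!(d-j)!\ge\{d/(2e)\}^d$. By Lagrange's formula and (3), the coefficients of $Q$ have total modulus at most
$$(d+1)(16ed/K)^d\le(d+1)(16e^2)^d\,\nu\le\nu^{40}.\qquad∎$$

### A.6. Proof of Theorem 4

Suppose that $\hat\theta$ runs in time $n^\kappa$ and satisfies (2). We may take $\kappa\ge1\ge\delta$. Suppose also that $\log N_\nu(p_\nu)/\log\nu\to\infty$ along a sequence of integers $\nu$. Pass to a subsequence on which Lemma 6 always uses the same encoding.

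Fix a power of two $r\ge2$. Given $m$, define
$$\bar\nu=\lceil e^{m/r^2}\rceil,\qquad\varepsilon=\bar\nu^{-50},\qquad n=\bar\nu^{\lceil101/\delta\rceil}.$$
We solve LWE for the infinitely many values $m=\lceil r^2\log\nu\rceil$ with $\nu$ large. For these, $\nu\le\bar\nu\le2\nu$ and $p_n\ge p_\nu$. Until Step 4 we treat $p=p_n$ as known.

*Step 1: a family of observational studies.* Given a law of $X$ and small functions $z$ and $v$, define $P_{z,v}$ as follows. The treatment and the potential outcomes are independent given $X$. The propensity scores are
$$\pi_0=\frac{1-z}{J+1},\qquad\pi_1=\frac{1+z}{J+1},\qquad\pi_d=\frac1{J+1}\quad(d\ge2).$$
The outcome $Y^*(1)$ has conditional density $1+v(X)(2y-1)$ on $[0,1]$. The other potential outcomes are uniform on $[0,1]$.

Put $\ell_0(\beta)=\int_0^1L'(y-\beta)\,dy$ and $\ell_1(\beta)=\int_0^1L'(y-\beta)(2y-1)\,dy$. For a standard loss, both are polynomials on $[0,1]$. The function $\ell_0$ has a root $\beta^\circ\in(0,1)$ with $\ell_0'(\beta^\circ)<0$. Also $\ell_1(\beta^\circ)>0$, because $L'(y-\beta^\circ)$ is nondecreasing and nonconstant in $y$.

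Now $\beta_0^*=\beta^\circ$, while $\beta_1^*$ solves $\ell_0+E[v]\ell_1=0$. For small $v$, the implicit function theorem gives
$$|\beta_1^*-\beta_0^*|\ge c|E[v]|.\tag{9}$$
Further, $\mathcal E_1=(v-E[v])\ell_1(\beta_1^*)$ and $\mathcal E_d=0$ for $d\ne1$. By convexity, part 1 of Assumption 3 holds whenever $z,v\in c_2\mathcal F_p$ for a small constant $c_2$ and $M\ge2(J+1)$. Parts 2 and 3 hold for $M$ large, because the densities are bounded and $\ell_0,\ell_1$ are smooth near $\beta^\circ$. Thus $P_{z,v}\in\mathcal P_p$.

For a small number $z$, let $Q_z$ be the conditional law of $(D,Y)$ when $v=z/(1+z)$. Its density, multiplied by $J+1$, is $1-z$ for $D=0$, is $1+2zy$ for $D=1$, and is $1$ otherwise. In particular, $Q_z$ is affine in $z$.

*Step 2: a test.* Suppose that we can sample pairs $(A,U)$, with $A$ uniform on $\{0,\dots,r-1\}^m$ and $|U|\le1$. We want to distinguish
$$\mathsf H_0:\ E[U\mid A]=0\qquad\text{from}\qquad\mathsf H_1:\ E[U\mid A]=\varrho\cos(2\pi u^\top A/r).$$
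Here $u\in\mathbb Z^m$ is unknown and $\varrho\ge e^{-2\pi^2m/r^2}\ge\bar\nu^{-20}$ is known.

Draw $W$ once. For each of $n$ pairs, encode $A$ as $X$ and draw $(D,Y)$ from $Q_{\varepsilon U/\varrho}$. Run $\hat\theta$ on these data, and choose $\mathsf H_1$ if $|\hat\theta|>n^{-\delta}$.

Since $Q_z$ is affine, under $\mathsf H_0$ the data follow $P_{0,0}$. This is a randomized experiment with no effect. By (2), the test errs with probability at most $1/3$.

Under $\mathsf H_1$, the law of $(D,Y)$ given $A$ is $Q_z$ with $z=\varepsilon\cos(2\pi u^\top A/r)$. Put $v=z/(1+z)$. If $u\not\equiv0\pmod r$, then $E[z]=0$ and $E[z^2]\ge\varepsilon^2/2$, so
$$|E[v]|=E[z^2/(1+z)]\ge\varepsilon^2/3.$$
If $u\equiv0\pmod r$, then $v=\varepsilon/(1+\varepsilon)$ and again $|E[v]|\ge\varepsilon^2/3$.

Apply Lemma 6 to $z/(2\varepsilon)$ and $v/(2\varepsilon)$, with $c_1$ large. With probability $1-o(1)$ over $W$, there are $\tilde z,\tilde v\in2\varepsilon\nu^{45}\mathcal F_p\subset c_2\mathcal F_p$ such that
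$$E\big[|\tilde z(X)-z|+|\tilde v(X)-v|\,\big|\,W\big]\le n^{-2}.$$
Coupling through $A$ shows that the simulated sample is within $O(1/n)$ in total variation of $n$ observations from $P_{\tilde z,\tilde v}\in\mathcal P_p$. By (9), the effect under this law has magnitude at least $c\varepsilon^2=c\bar\nu^{-100}$, which exceeds $2n^{-\delta}$. Hence the test errs with probability at most $1/3+o(1)$.

A majority vote over $m$ independent repetitions reduces both error probabilities to $e^{-cm}$.

*Step 3: recovering the secret.* We adapt the guessing argument of Regev (2009). For large $m$, $r$ divides $q$. Suppose that $s_0=s\bmod R$ is known for a divisor $R<q$ of $q$. Initially $R=1$. Put $R'=\min(rR,q)$ and $u=r(s-s_0)/R'$, which is an integer vector.

From an LWE sample, compute $A=A^\circ\bmod r$ and
$$T=\frac{Z-s_0^\top A^\circ}{R'}\equiv\frac{u^\top A}{r}+\frac{\sqrt m\,\xi}{R'}\pmod1.$$
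To test a guess $g$ for $u_i\bmod r$, draw $l$ uniformly from $\mathbb Z_r$. Add $l$ to the $i$th coordinate of $A$ modulo $r$, and call the result $A'$. Put $U=\cos\{2\pi(T+lg/r)\}$. Since $l$ is independent of $A'$,
$$E[U\mid A']=I(g\equiv u_i\bmod r)\,e^{-2\pi^2m/R'^2}\cos(2\pi u^\top A'/r).$$
As $R'\ge r$, Step 2 decides whether the guess is correct.

Testing all coordinates and guesses gives $u\bmod r$, and hence $s\bmod R'$. After at most $\log_2q$ stages we have $s$. The total error probability is at most $rm(\log_2q)e^{-cm}=o(1)$.

*Step 4: running time.* The algorithm does not need to know $p_n$. It tries every $p\le n$ and stops each call to $\hat\theta$ after $n^\kappa$ steps. It checks each candidate $s'$ by averaging $\cos\{2\pi(Z-s'^\top A^\circ)/q\}$ over $m^2$ fresh samples. The mean is $1-o(1)$ if $s'=s$ and is zero otherwise. By Hoeffding's inequality, all checks are correct with probability $1-o(1)$.

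Each call reads at most $n^\kappa$ digits. Carrying out the simulation with $n^{O(\kappa)}$ digits therefore changes the success probability by $o(1)$. The total time is
$$n^{O(\kappa)}\le\exp\{C\kappa m/(\delta r^2)\}$$
for large $m$, with $C$ independent of $r$. For a large enough fixed $r$ this is less than $2^{c_*m}$. The algorithm recovers every secret with probability $1-o(1)$ for infinitely many $m$, which contradicts Assumption 4. ∎

### A.7. Proof of Corollary 5

Write $k=k_n$ and $p=p_n$. If $p_n$ is feasible, Theorem 4 and (4) give
$$\max\{p\log(1+k/p),\ k\log(1+p/k)\}\le C\log n.\tag{10}$$
Both expressions on the left increase with $p$ and with $k$.

*Part 1.* Since $k\ge c\log n$, (10) gives $p\le Ck$, and so $\log(1+k/p)\ge c$. For $p'\le\alpha p$ and $\alpha<1$, (4) gives
$$\log N_n(p')\le\alpha p\{\log(e/\alpha)+\log(1+k/p)\}\le C\alpha\log(e/\alpha)\log n.$$
Theorem 3 applies when $\alpha$ is small.

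*Part 2.* Insert the bound $k\ge\log n/(2\log\log n)$ from (3) into (10).

*Part 3.* If $p_n\to\infty$, then (10) gives $K_n\le k\le p'n^{C/p'}$ for every fixed $p'$ and large $n$. Hence $K_n=n^{o(1)}$.

Conversely, $K_n=n^{o(1)}$ implies $k=n^{o(1)}$. Since $N_n(p)\le(k+1)^p$, Theorem 3 applies to some nondecreasing divergent sequence. That sequence is feasible with $\delta=1/3$.

For the smoothness claim, let $g_i$ approximate $g\in\mathcal F_1$ within $2^{-i}$ and have bandwidth $K_{2^i}=2^{o(i)}$. Bernstein's inequality shows that $\sum_i(g_{i+1}-g_i)$ converges uniformly together with all its derivatives.

*Part 4.* Convolution with $\varphi_{1,K_n+2}$ annihilates $\mathcal B_{K_n}$. Hence
$$\|\varphi_{1,K_n+2}*g\|_\infty\le1/n\qquad(g\in\mathcal F_1).\tag{11}$$

For a Fourier ball, apply (11) to $\cos\{(K_n+2)t\}/w(K_n+2)$. This gives $w(K_n+2)\ge n/2$. In the other direction, deleting the frequencies above $K$ costs at most $B_0/w(K)$. Thus $K_n\asymp n^{1/s}$ for polynomial weights, and $K_n\asymp(\log n)^{1/\gamma}$ for the weight $\exp(t^\gamma)$.

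For the logistic activation,
$$\psi(t)=\frac12+\int_0^\infty\frac{\sin(\xi t)}{\sinh(\pi\xi)}\,d\xi.$$
Then (11) gives $e^{-\pi(K_n+3)}\le1/n$, so $K_n\ge c\log n$.

For the reverse bound, $\psi$ and $\psi'$ are bounded and holomorphic on $|\operatorname{Im}t|\le1$. By induction on the depth, all members of $\mathcal F_1$ are holomorphic and uniformly bounded on a common strip. Hence $\|g^{(j)}\|_\infty\le C^{j+1}j!$. The Favard–Akhiezer–Krein inequality (Timan, 1963) bounds the distance from $g$ to $\mathcal B_K$ by $(\pi/2)K^{-j}\|g^{(j)}\|_\infty$. Taking $j$ to be a small multiple of $K$ gives $K_n\le C\log n$.

The first two rows of the table now follow from (3), (4), (10) and Theorem 3. The last row follows from part 3, since a nondecreasing sequence is either bounded or divergent. ∎
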